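# Online Learning of Expanding Graph Laplacians at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately an expanding graph can be tracked from one Gaussian signal per time instant when the precision matrix is a grounded Laplacian. Existing guarantees depend on a path length that increases with every arrival. We show that the total effect of all insertions has a bound that is nearly linear in the number of nodes, so that only deletions need a path length. Suppose that the weights lie in $[0,1]$ and that edges of weight at least $1/N$ keep the graph connected. For any graph that grows to $N$ nodes over $T$ instants, with $\log^4N\le T\le N^{2-\epsilon}$, an online algorithm attains expected cumulative Stein loss $O(N\sqrt T\log N)$ against the true graph. No bound on degrees, conditioning or arrival rate is assumed. When half of the nodes arrive by mid-horizon, this is minimax optimal up to a constant, and it exceeds the rate for a static graph by only $\sqrt{\log N}$. We also determine the minimax rate with a budget of deletions, provided that no effective resistance more than triples. For growing unweighted graphs of bounded degree, and for preferential attachment graphs, the total loss is polylogarithmic per node. Each update costs $\tilde O(N^2)$ arithmetic operations.

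## I. Introduction

Inferring a graph from signals on its nodes is a basic task in network data analysis [1]. A widely used model is the Gaussian Markov random field (GMRF) whose precision matrix is a graph Laplacian [2]. For a *static* graph, the sign constraints of this model can replace sparsity. Soloff, Guntuboyina and Jordan [3] found the minimax rate $\sqrt{\log N/n}$ per node, in symmetrized Stein loss, for $n$ samples from an M-matrix model with correlations bounded away from one. Pavez [4] proved this upper bound for all connected Laplacians.

Networks also change. Classical statistical guarantees for time-varying graphs assume sparsity and smooth variation [5]. Online methods instead control the error in terms of the movement of a sequence of optimizers [6]–[8]. Rey, Das and Isufi [9] extended this approach to *expanding* graphs. They bound the cumulative distance to the offline estimates by the Frobenius path length of those estimates. This leaves two difficulties. The benchmark is an estimate rather than the true graph. Moreover, if a node arrives at every instant and moves the estimate by a constant, the bound is linear in time.

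General dynamic regret bounds do not remove these difficulties. The bound of [10] for strongly convex losses is at least the number of parameters, which here is of order $N^2$. Fixed-share bounds [11], [12] depend on the total weight and on a uniform gradient bound. Both can be far too large on dense or poorly conditioned graphs.

We ask whether persistent growth actually makes a Laplacian harder to learn, and find that in the worst case it barely does. The reason is that a new edge should be measured by its effective resistance, and resistances fall as the graph grows. After reviewing the model in Section II, we make the following contributions.

- We formulate tracking against the true graph, with a path length that counts only deletions, in Section III.
- We give a multiplicative algorithm that needs one Laplacian solve per signal in Section IV.
- We prove a regret bound, a matching minimax lower bound, and a faster rate for sparse unweighted graphs in Section V.

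Several ingredients are known. Summing online leverage scores through a determinant is the argument of Cohen, Musco and Pachocki [13]. Our splitting of the loss over edges uses the Gaussian case of Ball's geometric Brascamp–Lieb inequality [14]. The update draws on fixed share [11], second-order methods with many learning rates [15], [16], coin betting [17], and the comparison of real and synthetic samples in Boltzmann machines [18]. The static case of our lower bound parallels [3]. To our knowledge, the tracking guarantees and their optimality are new.

## II. Fundamentals of Laplacian topology inference

Consider nodes $1,\dots,N$ and a reference node $0$. For a pair $e=\{i,j\}$, let $\mathbf b_e=\mathbf e_i-\mathbf e_j\in\mathbb R^N$, where $\mathbf e_0=\mathbf 0$. Weights $w_e\ge0$ define the grounded Laplacian
$$\mathbf S=\sum_e w_e\mathbf b_e\mathbf b_e^\top ,$$
which is positive definite when the graph is connected. This form covers $\mathbf L+c\mathbf I$ for a Laplacian $\mathbf L$ and $c>0$. It also covers the singular Laplacian model, with signals measured relative to one node.

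The *effective resistance* of $e$ is $R_e=\mathbf b_e^\top\mathbf S^{-1}\mathbf b_e$. We use the standard facts
$$\frac1{R_e}=\min_{\mathbf b_e^\top\mathbf z=1}\mathbf z^\top\mathbf S\mathbf z,\qquad w_eR_e\le1,\qquad \sum_e w_eR_e=N. \tag{1}$$
If $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf S^{-1})$, then $(\mathbf b_e^\top\mathbf x)^2$ has the law of $R_e\chi^2$, where $\chi^2$ has one degree of freedom.

An estimate $\hat{\mathbf S}\succ0$ is evaluated by the Stein loss
$$\ell(\hat{\mathbf S},\mathbf S)=\operatorname{tr}(\hat{\mathbf S}\mathbf S^{-1})-\log\det(\hat{\mathbf S}\mathbf S^{-1})-N.$$
This is twice the Kullback–Leibler divergence of the true signal distribution from the estimated one. Throughout, $C$ denotes an absolute constant that may change between occurrences.

## III. Learning expanding Laplacians

At time $t$ the nodes are $\mathcal V_t=\{1,\dots,N_t\}$, where $1\le N_1\le\dots\le N_T=N$. Let $\mathcal P_t$ contain all pairs from $\mathcal V_t\cup\{0\}$. The weights $w_{e,t}$, $e\in\mathcal P_t$, define an $N_t\times N_t$ grounded Laplacian $\mathbf S_t$ with resistances $R_{e,t}$. We set $w_{e,t}=0$ when $t=0$ or $e\notin\mathcal P_t$. The graph sequence is fixed in advance, and random growth models are handled by conditioning on it.

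**Problem 1.** *Independent signals $\mathbf x_t\sim\mathcal N(\mathbf 0,\mathbf S_t^{-1})$ arrive sequentially. Given $\mathcal V_t$ and $\mathbf x_1,\dots,\mathbf x_{t-1}$, output $\hat{\mathbf S}_t\succ0$ so as to minimize*
$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E\,\ell(\hat{\mathbf S}_t,\mathbf S_t),$$
*under the following assumptions, with parameters $\omega\in(0,1]$ and $K\ge1$.*

**(AS1)** *All weights lie in $[0,1]$. At every time, the edges of weight at least $\omega$ connect $\mathcal V_t\cup\{0\}$.*

**(AS2)** *$R_{e,t}\le KR_{e,s}$ whenever $s\le t$ and $e\in\mathcal P_s$.*

The parameter $\omega$ will enter only through logarithms. By (1) and the series law for resistances, (AS1) gives
$$1/N\le R_{e,t}\le N/\omega. \tag{2}$$

We call the sequence *growing* if no weight ever decreases. Any number of nodes and edges may then arrive at once, including edges between old nodes. By (1), every growing sequence satisfies (AS2) with $K=1$. Thus (AS2) restricts only deletions. It also holds under arbitrary rewiring if all eigenvalues of all $\mathbf S_t$ lie in a fixed interval $[c,Kc]$.

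We measure insertions and deletions by
$$\Gamma=\sum_{t=1}^T\sum_{e\in\mathcal P_t}(w_{e,t}-w_{e,t-1})_+R_{e,t},\qquad D=\sum_{t=1}^T\sum_{e\in\mathcal P_t}(w_{e,t-1}-w_{e,t})_+R_{e,t}.$$
A sequence is growing exactly when $D=0$, and a static graph has $\Gamma=N$.

## IV. Online learning of expanding Laplacians

The algorithm takes $K$, a number $Q\ge100KNT/\omega$, and a switch $\beta\in\{0,1\}$. Set
$$\Lambda=\log Q,\qquad \delta=Q^{-8},\qquad \theta=\frac1{4K},$$
and let $\mathcal H$ contain the integer powers of two in $[1/Q,Q]$. For each pair $e$ and each rate $\lambda\in\mathcal H$, we store one number $Z_{e,\lambda}$.

**Algorithm 1.** At each time $t$, perform the following steps.

**Step 1 (estimate).** Initialize $Z_{e,\lambda,t}=\delta$ for every new pair. For all $e\in\mathcal P_t$, compute
$$A_{e,t}=\sum_{\lambda\in\mathcal H}\lambda Z_{e,\lambda,t},\qquad q_{e,t}=\frac1{1+\beta A_{e,t}},\qquad \hat w_{e,t}=q_{e,t}A_{e,t}.$$
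Output $\hat{\mathbf S}_t=\sum_e\hat w_{e,t}\mathbf b_e\mathbf b_e^\top$.

**Step 2 (compare).** Draw a fresh synthetic signal $\hat{\mathbf x}_t\sim\mathcal N(\mathbf 0,\hat{\mathbf S}_t^{-1})$ and observe $\mathbf x_t$. Set $\hat y_{e,t}=(\mathbf b_e^\top\hat{\mathbf x}_t)^2$ and $y_{e,t}=(\mathbf b_e^\top\mathbf x_t)^2$.

**Step 3 (update).** For all $e$ and $\lambda$, set
$$Z_{e,\lambda,t+1}=\delta+Z_{e,\lambda,t}\Big[1+q_{e,t}\big(\min\{\lambda\hat y_{e,t},\theta\}-\lambda y_{e,t}\big)\Big]\mathbb 1\{\lambda y_{e,t}\le\theta\}. \tag{3}$$

An edge gains weight when the real signal is smoother across it than the synthetic one. The indicator resets rates that are too large for the unknown resistance of the pair. The term $\delta$ allows an edge to be picked up at any time. Note that $q_{e,t}=1-\beta\hat w_{e,t}$, and that $\beta=1$ keeps the estimated weights below one.

Write $\hat R_{e,t}$ for the resistances of $\hat{\mathbf S}_t$. Since $1\in\mathcal H$, we always have
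$$Z_{e,\lambda,t}\ge\delta,\qquad \hat w_{e,t}\ge\delta/2,\qquad \hat R_{e,t}\le2/\delta. \tag{4}$$

**Computational complexity.** The synthetic signal is obtained by solving
$$\hat{\mathbf S}_t\hat{\mathbf x}_t=\sum_e\sqrt{\hat w_{e,t}}\,\xi_e\mathbf b_e$$
with independent standard Gaussians $\xi_e$. Appendix B shows that an approximate solve [19] preserves all our guarantees. A step then takes $N_t^2\Lambda^{O(1)}$ expected arithmetic operations, and the stored state has size $O(N_t^2\Lambda)$. In comparison, the update in [9] requires a matrix inverse and an eigendecomposition.

## V. Dynamic cumulative regret analysis

### A. Arbitrary expanding graphs

**Theorem 1.** *Assume (AS1) and (AS2). Run Algorithm 1 with $\beta=0$, or with either value of $\beta$ if the sequence is growing. Then*
$$\mathrm{Reg}_T\le C\sqrt{K\Lambda\Gamma\sum_{t=1}^TN_t}+CK^2\Lambda^2\Gamma, \tag{5}$$
*where*
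$$\Gamma\le 2N\log(1+N^3/\omega)+2D. \tag{6}$$
*In particular, with $K=1$, every growing sequence satisfying (AS1) has*
$$\mathrm{Reg}_T\le CN\big(\Lambda\sqrt T+\Lambda^3\big).$$

The proof is in Appendix A. The algorithm does not need to know $\Gamma$ or $D$. For growing graphs, $\mathrm{Reg}_T/(NT)$ tends to zero once $T\gg\Lambda^3$. This holds even if the graph changes at every instant, acquires order $N^2$ edges, and is observed only polylogarithmically many times.

The bound in [9] allows signed precision matrices and uses a different loss and benchmark, so neither result formally implies the other. For Laplacians, however, Theorem 1 shows that the average error against the true graph can vanish even though arrivals never slow down.

### B. Minimax optimality

**Theorem 2.** *Fix $\epsilon\in(0,1)$ and let $N$ be sufficiently large. Suppose that*
$$\log^4N\le T\le N^{2-\epsilon},\qquad 0\le\bar D\le NT/\log^3N.$$
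*Fix any arrival schedule with $N_t\ge N/2$ for $t>T/2$. Let $\mathcal C$ be the class of sequences with this schedule that satisfy (AS1) with $\omega=1/N$, (AS2) with $K=3$, and $D\le\bar D$. Then, up to factors depending only on $\epsilon$,*
$$\inf_{\text{algorithms}}\ \sup_{\mathcal C}\ \mathrm{Reg}_T\ \asymp\ \sqrt{NT\,(N\log N+\bar D)\log N}. \tag{7}$$
*Algorithm 1 with $\beta=0$ and $Q=300N^2T$ attains this rate. The lower bound holds even if $\hat{\mathbf S}_t$ may use $\mathbf x_t$ and unlimited computation.*

The proof is in Appendix C. For growing graphs, (7) equals $N\sqrt T\log N$. The same proof gives the rate $N\sqrt{T\log N}$ for static graphs. Hence, in this range, arbitrary growth raises the minimax risk by a factor of order exactly $\sqrt{\log N}$. Deletions do not affect the rate until $\bar D$ exceeds order $N\log N$.

### C. Sparse unweighted graphs

The hard instances behind Theorem 2 have large degrees. On sparse unweighted graphs, the algorithm can do much better without being told the sparsity.

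**Theorem 3.** *Consider a growing sequence of connected graphs with weights in $\{0,1\}$. Let $\mathcal E$ be the final edge set and $d_i$ the final degrees, with node $0$ included. Let $r_e\le1$ be the resistance of $e\in\mathcal E$ at its insertion time. Algorithm 1 with $\beta=K=\omega=1$ satisfies*
$$\mathrm{Reg}_T\le C\Lambda\sum_{e=\{i,j\}\in\mathcal E}d_id_jr_e^2+C\Lambda^2\sum_{e\in\mathcal E}r_e. \tag{8}$$
*Suppose also that all degrees are at most $d$, and declare an edge whenever $\hat w_{e,t}>1/2$. The expected number of wrong decisions, summed over all pairs and all times, is at most $Cd^2(d^2\Lambda+\Lambda^2)|\mathcal E|$.*

The proof is in Appendix D. For bounded degree, the entire history of the topology is therefore recovered with $O(\Lambda^2)$ expected mistakes per edge.

Hubs are also allowed. Consider preferential attachment [20] with fixed $m$. Start with $m$ parallel edges between nodes $0$ and $1$. Each new node draws $m$ neighbors independently, with probabilities proportional to their degrees. Parallel edges are counted in these degrees and merged in $\mathbf S_t$. Appendix D shows that (8) gives expected regret $O_m(N\Lambda^3)$ for every arrival schedule.

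## VI. Conclusion

For Laplacian GMRFs, the insertions in an expanding graph have a nearly linear total length when measured by effective resistance. A multiplicative update turns this fact into tracking guarantees against the true graph, which are minimax optimal in the range of Theorem 2. The analysis relies on nonnegative weights and independent Gaussian signals. Two questions remain open: whether (AS2) can be removed when edges are deleted, and whether an efficient algorithm can remove the degree factors in (8).

## Appendix A: Proof of Theorem 1

Define
$$F_{e,t}=\hat w_{e,t}(R_{e,t}-\hat R_{e,t}),\qquad G_{e,t}=q_{e,t}R_{e,t}\log\frac{\hat R_{e,t}}{R_{e,t}}.$$
Roughly, $F$ charges for excess weight and $G$ for missing weight. Sums over time for a pair start when that pair enters $\mathcal P_t$. We need three lemmas, which are proved in Appendix B.

**Lemma 1.** *For every $t$,*
$$\ell(\hat{\mathbf S}_t,\mathbf S_t)\le\sum_{e\in\mathcal P_t}\big[(1-\beta w_{e,t})F_{e,t}+w_{e,t}G_{e,t}\big].$$

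**Lemma 2.** *For every pair $e$ and every $u\le T$, we have $\mathbb E\sum_{t\le u}F_{e,t}\le Q^{-2}$. Moreover, $\mathbb EZ_{e,\lambda,t}\le3T$ for all $\lambda\in\mathcal H$ and $t\le T+1$.*

**Lemma 3.** *Let $s\le u\le T$ and $e\in\mathcal P_s$. For every real $\lambda$ with $0<\lambda R_{e,s}\le1/(200K^2\Lambda)$,*
$$\mathbb E\sum_{t=s}^uG_{e,t}\le\frac{22\Lambda}{\lambda}+1203\,\lambda\,\mathbb E\sum_{t=s}^uq_{e,t}^2R_{e,t}^2.$$

**Removing the excess weight.** In both cases of the theorem, the sequence $1-\beta w_{e,t}$ is nonincreasing and lies in $[0,1]$. It is therefore a nonnegative combination of indicators of initial time segments, with coefficients summing to at most one. There are at most $N^2$ pairs, so Lemmas 1 and 2 give
$$\mathrm{Reg}_T\le1+\sum_e\sum_tw_{e,t}\,\mathbb EG_{e,t}. \tag{9}$$

**Decomposing the weights into layers.** For $h\in(0,1)$, let $\mathcal I_e(h)$ be the collection of maximal time intervals on which $w_{e,t}>h$. Then
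$$\sum_tw_{e,t}G_{e,t}=\int_0^1\sum_{I\in\mathcal I_e(h)}\sum_{t\in I}G_{e,t}\,dh.$$
An interval starts at time $s$ exactly when $w_{e,s-1}\le h<w_{e,s}$. Writing $s(I)$ for the start of $I$, we obtain
$$\sum_e\int_0^1\sum_{I\in\mathcal I_e(h)}R_{e,s(I)}\,dh=\Gamma.$$

Fix $0<\eta\le1/(200K^2\Lambda)$ and apply Lemma 3 to each interval with $\lambda=\eta/R_{e,s(I)}$. By (AS2), $\lambda q_{e,t}^2R_{e,t}^2\le K\eta R_{e,t}$ on that interval. Since $\sum_ew_{e,t}R_{e,t}=N_t$, inequality (9) becomes
$$\mathrm{Reg}_T\le1+\frac{22\Lambda\Gamma}{\eta}+1203K\eta\sum_tN_t.$$
Choose
$$\eta=\min\left\{\frac1{200K^2\Lambda},\ \sqrt{\frac{\Lambda\Gamma}{K\sum_tN_t}}\right\}.$$
As $\Gamma\ge N_1\ge1$, this proves (5).

**Bounding the insertions.** By (2),
$$\operatorname{tr}\mathbf S_t^{-1}=\sum_iR_{\{0,i\},t}\le N^2/\omega.$$
Hence $\mathbf S_t\succeq\gamma\mathbf I$ with $\gamma=\omega/N^2$. Let $\mathbf M_t$ be $\gamma\mathbf I_N$ plus the zero-padding of $\mathbf S_t$ to size $N\times N$, and let $\mathbf M_0=\gamma\mathbf I_N$. For $e\in\mathcal P_t$,
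$$R_{e,t}/2\le\mathbf b_e^\top\mathbf M_t^{-1}\mathbf b_e\le R_{e,t}.$$
Concavity of $\log\det$ now yields
$$\frac\Gamma2-D\le\sum_t\operatorname{tr}\big(\mathbf M_t^{-1}(\mathbf M_t-\mathbf M_{t-1})\big)\le\log\frac{\det\mathbf M_T}{\det\mathbf M_0}.$$
The diagonal entries of $\mathbf M_T$ are at most $N+\gamma$. By Hadamard's inequality, the right side is at most $N\log(1+N/\gamma)$. This proves (6). The last claim of the theorem follows from $1+N^3/\omega\le Q^3$. ∎

## Appendix B: Proofs of Lemmas 1–3

We omit indices that are fixed, and write $\mathbb E_t$ for expectation given all real and synthetic signals before time $t$. For fixed $T$, the variables $Z$ are bounded above and away from zero, so all expectations below are finite.

For $z\ge0$, we use
$$\Pr(\chi^2>z)\le e^{-z/2},\qquad \mathbb E[\chi^2\mid\chi^2>z]\le z+2. \tag{10}$$
To verify the second bound, let $\phi$ and $\bar\Phi$ be the Gaussian density and tail, and put $c=\sqrt z$. The conditional mean equals $1+c\phi(c)/\bar\Phi(c)$, and Mills' inequality gives $\bar\Phi(c)\ge c\phi(c)/(1+c^2)$. We also use $\Pr(\chi^2\le1)<0.7$ and $\mathbb E(\chi^2)^2=3$.

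**Proof of Lemma 1.** Applying (1) to $\hat{\mathbf S}$ gives
$$\operatorname{tr}(\hat{\mathbf S}\mathbf S^{-1})-N_t=\sum_eF_e.$$
Let $\mathbf B=\mathbf S^{1/2}\hat{\mathbf S}^{-1}\mathbf S^{1/2}$ and $\mathbf u_e=\mathbf S^{-1/2}\mathbf b_e/\sqrt{R_e}$. The $\mathbf u_e$ are unit vectors, and $\sum_ew_eR_e\mathbf u_e\mathbf u_e^\top=\mathbf I$. Jensen's inequality in an eigenbasis of $\mathbf B$ gives
$$\log\det\mathbf B=\sum_ew_eR_e\,\mathbf u_e^\top(\log\mathbf B)\mathbf u_e\le\sum_ew_eR_e\log(\mathbf u_e^\top\mathbf B\mathbf u_e).$$
Since $\mathbf u_e^\top\mathbf B\mathbf u_e=\hat R_e/R_e$, we have
$$\ell(\hat{\mathbf S},\mathbf S)\le\sum_e\big[F_e+w_eR_e\log(\hat R_e/R_e)\big].$$
Finally, $\log z\le z-1$ implies $F_e\le-\hat w_eR_e\log(\hat R_e/R_e)$. Apply this to the portion $\beta w_eF_e$ of $F_e$, and use $q_e=1-\beta\hat w_e$. ∎

**Proof of Lemma 2.** We have $F_t=\sum_{\lambda}f_{\lambda,t}$, where
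$$f_{\lambda,t}=\lambda q_tZ_{\lambda,t}(R_t-\hat R_t).$$
Fix $\lambda$. Let $\tau$ be the first time at which $\lambda R_t\le\theta$, or infinity if there is none. This time is deterministic.

*Before $\tau$.* The indicator in (3) equals one with probability at most $\Pr(\chi^2\le1)<0.7$. The bracket is at most $5/4$. Hence $\mathbb E_tZ_{t+1}\le\delta+Z_t$, and $\mathbb EZ_t\le\delta T$ for $t\le\min\{\tau,T\}$. By (2), these times contribute at most $\lambda\delta T^2N/\omega\le\delta Q^3$ to $\mathbb E\sum_{t\le u}f_{\lambda,t}$.

*From $\tau$ on.* By (AS2), $\lambda R_t\le K\theta=1/4$. Thus (10) gives
$$\mathbb E[\lambda y_t\mid\lambda y_t>\theta]\le\theta+2\lambda R_t<1.$$
The bracket in (3) is at least $1-\lambda y_t$. Its conditional expectation on the event $\{\lambda y_t>\theta\}$ is therefore nonnegative, and removing the indicator can only increase the expectation. Consequently,
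$$\mathbb E_tZ_{t+1}\le\delta+Z_t\big[1+\lambda q_t(\hat R_t-R_t)\big]=\delta+Z_t-f_{\lambda,t}. \tag{11}$$
If $\tau\le u$, telescoping bounds the contribution of these times by $\mathbb EZ_\tau+\delta T\le2\delta T$.

Summing over the at most $Q$ rates gives
$$\mathbb E\sum_{t\le u}F_t\le2\delta Q^4\le Q^{-2}.$$

For the second claim, $\lambda q_tZ_t\le\hat w_t$, so (3) implies $Z_{t+1}\le\delta+Z_t+\hat w_t\hat y_t$. Also $\mathbb E_t[\hat w_t\hat y_t]=\hat w_t\hat R_t\le1$. Therefore $\mathbb EZ_t\le\delta+T(1+\delta)\le3T$. ∎

**Proof of Lemma 3.** Put $\rho_t=\hat R_t/R_t$. By (2) and (4), $\log\rho_t\le9\Lambda$. Hence $\sum_{t=s}^uG_t\le9\Lambda TN/\omega\le Q\Lambda$, which proves the claim if $\lambda\le2/Q$.

Otherwise, $2/Q<\lambda\le N$, and rounding $\lambda$ down to a power of two gives an element of $\mathcal H$. It thus suffices to prove the claim for $\lambda\in\mathcal H$ with $11$ in place of $22$.

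For $s\le t\le u$, set
$$a_t=\lambda R_t,\quad U_t=\min\{\lambda\hat y_t,\theta\},\quad V_t=\min\{\lambda y_t,\theta\},\quad X_t=q_t(U_t-V_t).$$
The hypothesis and (AS2) give $\theta/a_t\ge50\Lambda$. We first show that
$$\mathbb E_t\log(1+X_t)\ge q_ta_t\log\rho_t-1203q_t^2a_t^2-1/T. \tag{12}$$
Since $|X|\le1/4$,
$$\log(1+X)\ge X-X^2\ge q(U-V)-q^2(U^2+V^2). \tag{13}$$

*Case $\rho\le20$.* By (10),
$$\mathbb E_tU\ge a\rho-2a\rho\,e^{-\theta/(2a\rho)}\ge a\rho-1/T.$$
Moreover, $\mathbb E_tV\le a$ and $\mathbb E_t(U^2+V^2)\le3a^2(\rho^2+1)\le1203a^2$. Substituting in (13) and using $\rho-1\ge\log\rho$ proves (12).

*Case $\rho>20$.* Since $U,V\le1/4$ and $q\le1$, the right side of (13) is at least $q(3U/4-5V/4)$. Also $\mathbb E_tU\ge0.3\min\{a\rho,\theta\}$. Hence
$$\mathbb E_t\log(1+X)\ge qa\big(0.225\min\{\rho,50\Lambda\}-1.25\big).$$
We have $0.225\rho-1.25\ge\log\rho$ for $\rho\ge20$, and $11.25\Lambda-1.25\ge9\Lambda\ge\log\rho$. This again proves (12).

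Next, let $\mathcal B$ be the event that $\lambda y_t>\theta$ for some $t\in[s,u]$. By (10), $\Pr(\mathcal B)\le Te^{-25\Lambda}\le1/T$. Outside $\mathcal B$, update (3) gives $Z_{u+1}\ge\delta\prod_{t=s}^u(1+X_t)$. Since $Z_{u+1}\ge\delta$ always holds,
$$\sum_{t=s}^u\log(1+X_t)\le\log\frac{Z_{u+1}}\delta+\frac T4\mathbb 1_{\mathcal B}.$$
By Jensen's inequality and Lemma 2, the right side has expectation at most $9\Lambda+1/4$. Summing (12) and using $q_ta_t\log\rho_t=\lambda G_t$, we obtain
$$\lambda\,\mathbb E\sum_{t=s}^uG_t\le9\Lambda+\frac54+1203\lambda^2\,\mathbb E\sum_{t=s}^uq_t^2R_t^2. \tag{14}$$
The claim follows because $\Lambda\ge\log100$. ∎

**Approximate solves.** We use the following result of Spielman and Teng [19]. Given a positive definite, symmetric diagonally dominant system $\mathbf A\mathbf z=\mathbf c$ with $M$ nonzero entries, one can compute $\tilde{\mathbf z}$ such that $\|\tilde{\mathbf z}-\mathbf z\|_{\mathbf A}\le\zeta\|\mathbf z\|_{\mathbf A}$ with probability at least $1-\zeta$. The expected number of arithmetic operations is $M\log^{O(1)}(M/\zeta)$. Here $\|\mathbf z\|_{\mathbf A}^2=\mathbf z^\top\mathbf A\mathbf z$.

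Take $\zeta=Q^{-20}$. When the solver succeeds, Cauchy–Schwarz shows that $\hat y_e$ changes by at most $3\zeta\hat R_e\|\hat{\mathbf x}\|_{\hat{\mathbf S}}^2$. The squared norm has conditional mean $N_t$. When it fails, $\min\{\lambda\hat y_e,\theta\}$ changes by at most $1/4$. By (4), this clipped quantity therefore changes by at most $Q^{-10}$ in conditional mean absolute value.

The argument before $\tau$ in Lemma 2 is unaffected. Inequality (11) and the final recursion for $\mathbb E_tZ_{t+1}$ each gain a term $Q^{-10}Z_t$. The bound $3T$ still holds, and the first bound of Lemma 2 becomes $2Q^{-4}+3T^2Q^{-9}\le Q^{-2}$. The right side of (14) gains at most $2TQ^{-10}$. Thus Lemmas 1–3 hold as stated.

## Appendix C: Proof of Theorem 2

In the stated range, $\Lambda\asymp\log N$ and $\Gamma\le C(N\log N+\bar D)$. Also $(N\log N+\bar D)\log^3N\le2NT$. The upper bound therefore follows from Theorem 1. For the lower bound, we hide a fresh random graph in each of several epochs.

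**Designing the hidden graph.** Given $n$ with $\log N\le n\le N^{2-\epsilon}$, set
$$k=\left\lceil9\sqrt{\frac{n}{\epsilon\log N}}\right\rceil,\qquad m=\left\lfloor\frac N{4k}\right\rfloor,\qquad p=k^2m.$$
For large $N$, we have $m\ge\max\{N/(8k),N^{\epsilon/3},(2e)^4\}$.

Divide the first $2km\le N/2$ nodes into $k$ left blocks and $k$ right blocks of size $m$. Let $\mathcal F$ contain all graphs obtained by placing a perfect matching between each left block and each right block. These graphs are $k$-regular and have $p$ edges. Their number is $|\mathcal F|=(m!)^{k^2}\ge(m/e)^p$.

For $H\in\mathcal F$, let $\mathbf L_H$ be its Laplacian divided by $k$, zero-padded as needed. Then
$$\mathbf 0\preceq\mathbf L_H\preceq2\mathbf I,\qquad \|\mathbf L_H-\mathbf L_{H'}\|_F^2=\frac{2|H\triangle H'|}{k^2}\le4m. \tag{15}$$

**Lemma 4.** *Let $H$ be uniform on $\mathcal F$. Consider precision matrices $\alpha(\mathbf B+\mathbf L_H)$, where $\alpha>0$ and $\mathbf I\preceq\mathbf B\preceq4\mathbf I$ are known. An estimator receives at most $n$ conditionally independent samples with such precisions, together with side information independent of $H$. The value and size of $\mathbf B$ may vary between samples. For any target $\mathbf S_H$ of the same form,*
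$$\mathbb E\,\ell(\hat{\mathbf S},\mathbf S_H)\ge c_\epsilon N\sqrt{\log N/n}.$$

*Proof.* By scale invariance, take $\alpha=1$. For two precisions $\mathbf S,\mathbf S'\succeq\mathbf I$ with difference $\boldsymbol\Delta$, the sum of the two Kullback–Leibler divergences is
$$\tfrac12\operatorname{tr}(\boldsymbol\Delta\mathbf S^{-1}\boldsymbol\Delta\mathbf S'^{-1})\le\tfrac12\|\boldsymbol\Delta\|_F^2.$$
By (15), the mutual information between $H$ and the data is at most $2nm$.

Suppose that $H$ and $H'$ share fewer than $p/2$ edges. Then $\|\mathbf S_H-\mathbf S_{H'}\|_F^2\ge2m$. Both matrices lie between $\mathbf I$ and $6\mathbf I$, so
$$\|\mathbf S_H^{-1}-\mathbf S_{H'}^{-1}\|_F^2\ge2m/6^4.$$
The function $\boldsymbol\Sigma\mapsto\ell(\hat{\mathbf S},\boldsymbol\Sigma^{-1})$ is nonnegative and $1$-strongly convex in Frobenius norm on $\mathbf 0\prec\boldsymbol\Sigma\preceq\mathbf I$. Comparing with its value at the midpoint gives
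$$\ell(\hat{\mathbf S},\mathbf S_H)+\ell(\hat{\mathbf S},\mathbf S_{H'})\ge m/2592.$$

Consequently, any two graphs in the list
$$\mathcal L=\{H'\in\mathcal F:\ell(\hat{\mathbf S},\mathbf S_{H'})<m/5184\}$$
share at least $p/2$ edges. Fix one member. Any other is specified by the shared edges and at most $p/2$ further choices of an endpoint within a block. Thus $|\mathcal L|\le2^pm^{p/2}\le|\mathcal F|m^{-p/4}$.

Fano's inequality for lists now gives
$$\Pr(H\in\mathcal L)\le\frac{2nm+\log2}{(p/4)\log m}\le\frac{12n}{k^2\log m}\le\frac{36}{81}<\frac12.$$
The expected loss is at least $m/10368$. This proves the lemma, since $m\ge N/(8k)$. ∎

**Designing the sequence.** The times $t\le T/2$ form epoch $0$. Divide the remaining times into $J$ consecutive epochs, each of length at most $n=T/J$. Draw $H_1,\dots,H_J$ independently and uniformly from $\mathcal F$. Identity matrices below have the current size $N_t$. We use one of two constructions, and both satisfy $\log N\le n\le N^{2-\epsilon}$.

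*Growth, for $\bar D<N\log N$.* Take $J=\lfloor\log_2N\rfloor-1$ and $\alpha_j=2^{j-J-1}$. In epoch $j$, let
$$\mathbf S_t=\alpha_0\mathbf I+\sum_{i=1}^j\alpha_i(\mathbf I+\mathbf L_{H_i}).$$
The weights are nondecreasing and at most one. Every node has an edge to node $0$ of weight at least $\alpha_0\ge1/N$. Hence the sequence belongs to $\mathcal C$. For $j\ge1$, we have $\mathbf S_t=\alpha_j(\mathbf B+\mathbf L_{H_j})$, where $\mathbf I\preceq\mathbf B\preceq4\mathbf I$ and $\mathbf B$ is determined by the earlier graphs.

*Rewiring, for $\bar D\ge N\log N$.* Take $J=\lfloor\bar D/N\rfloor$. Let $\mathbf S_t=\mathbf I$ in epoch $0$ and $\mathbf S_t=\mathbf I+\mathbf L_{H_j}$ in epoch $j$. All eigenvalues lie in $[1,3]$, so (AS2) holds. Each switch deletes total weight at most $km$ from pairs of resistance at most $2$. Hence $D\le JN/2\le\bar D$, and the sequence belongs to $\mathcal C$.

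**Summing the losses.** At a time in epoch $j\ge1$, reveal $H_1,\dots,H_{j-1}$ to the estimator. The signals from earlier epochs are independent of $H_j$, so Lemma 4 applies. Averaging over the sequence and summing over at least $T/2$ times gives
$$\sup_{\mathcal C}\mathrm{Reg}_T\ge\frac{c_\epsilon}2N\sqrt{TJ\log N}.$$
In both constructions, $NJ\asymp N\log N+\bar D$. This proves (7).

For static graphs, apply Lemma 4 with $n=T$ and $\mathbf S_H=\mathbf I+\mathbf L_H$, and apply (5) with $\Gamma=N$. Both give the rate $N\sqrt{T\log N}$. ∎

## Appendix D: Proof of Theorem 3

The following lemma lets us absorb the variance term of Lemma 3 into the loss itself.

**Lemma 5.** *In the setting of Theorem 3, let $\mathcal E_t$ be the edge set at time $t$ and put $\ell_t=\ell(\hat{\mathbf S}_t,\mathbf S_t)$. Then*
$$\sum_{e=\{i,j\}\in\mathcal E_t}\frac{q_{e,t}^2}{d_id_j}\le8\ell_t.$$
*If all degrees are at most $d$, rounding makes at most $240d^2\ell_t$ wrong decisions at time $t$.*

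*Proof.* Let $\mathbf P=[-\mathbf 1,\ \mathbf I]$. The full Laplacians on $\mathcal V_t\cup\{0\}$ are $\mathbf L=\mathbf P^\top\mathbf S\mathbf P$ and $\hat{\mathbf L}=\mathbf P^\top\hat{\mathbf S}\mathbf P$. Define
$$\mathbf W=\operatorname{diag}(d_i^{-1/2}),\qquad \boldsymbol\Psi=\mathbf S^{1/2}\mathbf P\mathbf W,\qquad \mathbf E=\mathbf S^{-1/2}\hat{\mathbf S}\mathbf S^{-1/2}-\mathbf I.$$
Since the $d_i$ bound the current degrees, $\boldsymbol\Psi^\top\boldsymbol\Psi=\mathbf W\mathbf L\mathbf W\preceq2\mathbf I$.

Split $\mathbf E=\mathbf E'+\mathbf E''$ into its spectral parts with eigenvalues in $(-1,1]$ and in $(1,\infty)$. On these ranges, $\nu-\log(1+\nu)$ is at least $\nu^2/4$ and $\nu/4$, respectively. Hence
$$\|\mathbf E'\|_F^2+\operatorname{tr}\mathbf E''\le4\ell_t.$$
Put $\mathbf Y'=\boldsymbol\Psi^\top\mathbf E'\boldsymbol\Psi$ and $\mathbf Y''=\boldsymbol\Psi^\top\mathbf E''\boldsymbol\Psi$. Their sum is $\mathbf Y=\mathbf W(\hat{\mathbf L}-\mathbf L)\mathbf W$, and
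$$\|\mathbf Y'\|_2\le2,\qquad \mathbf Y''\succeq0,\qquad \tfrac12\|\mathbf Y'\|_F^2+\operatorname{tr}\mathbf Y''\le8\ell_t. \tag{16}$$

For an edge $e=\{i,j\}$, we have $Y_{ij}=q_e/\sqrt{d_id_j}$ with $0\le q_e\le1$. Since $|Y''_{ij}|\le\sqrt{Y''_{ii}Y''_{jj}}$,
$$Y_{ij}^2=Y_{ij}Y'_{ij}+Y_{ij}Y''_{ij}\le\frac12Y_{ij}^2+\frac12(Y'_{ij})^2+\frac12\left(\frac{Y''_{ii}}{d_i}+\frac{Y''_{jj}}{d_j}\right).$$
Rearranging, summing over $\mathcal E_t$ and using (16) proves the first claim.

For the second claim, repeat the construction with every $d_i$ replaced by $d$. A wrong decision at $\{i,j\}$ implies $|Y_{ij}|\ge1/(2d)$. Then either $|Y'_{ij}|\ge1/(4d)$, or one endpoint, say $i$, satisfies $Y''_{ii}\ge1/(4d)$.

At most $8d^2\|\mathbf Y'\|_F^2$ pairs are of the first kind. At a node of the second kind, $\hat L_{ii}\le3d+dY''_{ii}$. The number of wrong decisions incident to that node is therefore at most
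$$d+2\hat L_{ii}\le7d+2dY''_{ii}\le30d^2Y''_{ii}.$$
Summing and using (16) gives at most $240d^2\ell_t$ wrong decisions. ∎

**Proving the bound.** For each $e=\{i,j\}\in\mathcal E$, apply Lemma 3 from its insertion time to $T$, with
$$\frac1{\lambda_e}=200\Lambda r_e+16\cdot1203\,d_id_jr_e^2.$$
On this interval, $R_{e,t}\le r_e$. Inequality (9) and Lemma 5 give
$$\mathrm{Reg}_T\le1+22\Lambda\sum_{e\in\mathcal E}\frac1{\lambda_e}+\frac12\mathrm{Reg}_T.$$
Since $\mathrm{Reg}_T$ is finite and $\sum_er_e=\Gamma\ge1$, this proves (8). The mistake bound follows from the second part of Lemma 5 and $r_e\le1$. ∎

**Preferential attachment.** It suffices to bound the multigraph, since merging parallel edges only decreases $\sum_{\{i,j\}}d_id_j$. When nodes $0,\dots,v$ are present, let
$$a_v=\mathbb E\sum_id_i^2,\qquad b_v=\mathbb E\sum_{\text{edges }\{i,j\}}d_id_j.$$
Let $X_i$ count the draws of node $i$ by the next node. Given the current graph, $\mathbb EX_i=d_i/(2v)$ and $\mathbb EX_iX_j\le d_id_j/(4v^2)$ for $i\ne j$. Also $\sum_iX_i^2\le m^2$. Therefore
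$$a_{v+1}\le\Big(1+\frac1v\Big)a_v+2m^2,\qquad b_{v+1}\le\Big(1+\frac1{2v}\Big)^2b_v+\frac{ma_v}{2v}+m^3.$$
These recursions give $a_N=O_m(N\log N)$ and $b_N=O_m(N\log^2N)$. Substituting in (8), with $r_e\le1$, yields expected regret $O_m(N\Lambda^3)$.

## References

[1] G. Mateos, S. Segarra, A. G. Marques, and A. Ribeiro, "Connecting the dots: Identifying network structure via graph signal processing," *IEEE Signal Process. Mag.*, 2019.

[2] H. E. Egilmez, E. Pavez, and A. Ortega, "Graph learning from data under Laplacian and structural constraints," *IEEE J. Sel. Topics Signal Process.*, 2017.

[3] J. A. Soloff, A. Guntuboyina, and M. I. Jordan, "Covariance estimation with nonnegative partial correlations," arXiv:2007.15252, 2020.

[4] E. Pavez, "Laplacian constrained precision matrix estimation: Existence and high dimensional consistency," *AISTATS*, 2022.

[5] S. Zhou, J. Lafferty, and L. Wasserman, "Time varying undirected graphs," *Mach. Learn.*, 2010.

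[6] R. Shafipour and G. Mateos, "Online topology inference from streaming stationary graph signals with partial connectivity information," arXiv:2007.03653, 2020.

[7] A. Natali, E. Isufi, M. Coutino, and G. Leus, "Learning time-varying graphs from online data," arXiv:2110.11017, 2021.

[8] X. Zhang and Q. Wang, "Online graph learning in dynamic environments," arXiv:2110.05023, 2021.

[9] S. Rey, B. Das, and E. Isufi, "Online learning of expanding graphs," arXiv:2409.08660, 2024.

[10] D. Baby and Y.-X. Wang, "Optimal dynamic regret in proper online learning with strongly convex losses and beyond," *AISTATS*, 2022.

[11] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Mach. Learn.*, 1998.

[12] N. Cesa-Bianchi, P. Gaillard, G. Lugosi, and G. Stoltz, "Mirror descent meets fixed share (and feels no regret)," *NeurIPS*, 2012.

[13] M. B. Cohen, C. Musco, and J. Pachocki, "Online row sampling," *APPROX/RANDOM*, 2016.

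[14] K. Ball, "Volumes of sections of cubes and related problems," in *Geometric Aspects of Functional Analysis*, Springer, 1989.

[15] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Mach. Learn.*, 2007.

[16] W. M. Koolen and T. van Erven, "Second-order quantile methods for experts and combinatorial games," *COLT*, 2015.

[17] F. Orabona and D. Pál, "Coin betting and parameter-free online learning," *NeurIPS*, 2016.

[18] D. H. Ackley, G. E. Hinton, and T. J. Sejnowski, "A learning algorithm for Boltzmann machines," *Cogn. Sci.*, 1985.

[19] D. A. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM J. Matrix Anal. Appl.*, 2014.

[20] A.-L. Barabási and R. Albert, "Emergence of scaling in random networks," *Science*, 1999.
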